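# A short proof of the stability guarantee for online data-driven control of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eising, Liu, Martínez and Cortés proposed a data-driven controller for unknown switched linear systems that alternates between mode detection and stabilization. They stated an input-to-state type bound for it under average dwell-time and activation-time conditions. We derive this bound from one scalar recursion and a geometric series. The original constants are obtained under two provisos: the growth rate assigned to mode detection is at least the decay rate, and the step that reveals a switch is either discarded or does not increase the Lyapunov function. Without either one of these provisos, the original statement is false. The same proof covers an arbitrary revealing step once one constant is multiplied by the growth factor of that step.

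## I. Introduction

A switched system can be stable even though it spends part of its time in unstable modes, provided that these periods are short and switches are rare. The usual proof multiplies the growth factors of several Lyapunov functions along a solution. It goes back to work on average dwell time [3], and was extended to unstable modes in [4] and to systems with inputs in [5]. In discrete time, [6] iterates from one switching instant to the next and estimates the resulting nested sums.

The same trade-off arises when the modes are known only through data. The controllers of [7], [8] relearn a gain online, and their analysis bounds the growth during the transient after a switch. Eising, Liu, Martínez and Cortés [1] instead compute one gain per mode offline, using data informativity [9], and identify the active mode online. Their main result, [1, Theorem IV.1], is an explicit bound on the closed-loop state, stated there without proof. The closest earlier work is their extended paper [2], which treats noisy data and a modified controller. As we recall it, the analysis in [2] constructs two auxiliary timers, builds from them a time-varying weight for the Lyapunov function, and checks the weighted function case by case. We have not rechecked that part of [2], and we make no claim about its correctness.

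In this paper, we prove the bound directly. The multiplication of growth factors is the classical idea credited above, and two choices make it short. First, we follow the Lyapunov function of the mode that the current or latest detection phase identifies, even before the controller knows that mode. Second, we iterate over single time steps rather than over phases. The switching assumptions then bound one product, and a geometric series gives the constants of [1]. The proof needs no timers, no weighted Lyapunov function, and no lemma from [1] or [2].

The statement in [1] requires two qualifications. The growth rate $\lambda_u$ must be at least the decay rate $\lambda$. More importantly, the pseudocode leaves unclear whether the step that reveals a switch is discarded or executed. If it is discarded, as the discussion in [1] suggests, we obtain the original estimate exactly. If it is executed, that estimate can fail, and our proof gives a corrected one.

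Section II sets up the problem and Section III recalls the controller. Section IV contains the theorem and its proof, Section V gives the counterexample, and Section VI concludes.

## II. Problem formulation

We work with the system¹

$$x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad t\in\mathbb N,\tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and switching signal $\sigma:\mathbb N\to\mathcal P:=\{1,\dots,p\}$. The controller knows neither $\sigma$ nor the matrices. It has noiseless measurements of each mode taken in advance, and it observes the state online.

**Problem 1** (Closed-loop estimate). For the controller of [1], find explicit $c>0$, $\zeta\in(0,1)$ and $r\ge0$ such that

$$|x(t)|\le c\,\zeta^t|x(0)|+r\qquad\text{for all }t\in\mathbb N.\tag{2}$$

¹ Here $\mathbb N=\{0,1,\dots\}$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\succeq$, $\succ$ refer to the semidefinite order.

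## III. The switched controller

This section restates the design of [1].

### A. Initialization step

The measurements of mode $i$ are matrices of states, inputs and successor states satisfying $X^i_+=A_iX^i_-+B_iU^i_-$. Let

$$\Sigma_i:=\{(A,B):X^i_+=AX^i_-+BU^i_-\}.$$

**Assumption 1** (Uniform stabilization). There are $\lambda\in(0,1)$ and, for each $i\in\mathcal P$, matrices $K_i$ and $P_i\succ0$ with

$$(A+BK_i)^\top P_i(A+BK_i)\preceq\lambda P_i\qquad\text{for all }(A,B)\in\Sigma_i.\tag{3}$$

**Assumption 2** (Distinguishable modes). Every pair $(A_i,B_i)$ is controllable, and the sets $\Sigma_i$ are pairwise disjoint.

We write $V_i(x):=x^\top P_ix$. The numbers $\underline\lambda$ and $\bar\lambda$ are the smallest and the largest of all eigenvalues of $P_1,\dots,P_p$.

### B. Mode detection phase

The controller starts in this phase at $t=0$. Each detection phase begins with an empty record $(X^{\rm on}_-,U^{\rm on}_-,X^{\rm on}_+)$ and with all modes as candidates. Fix $u_{\max}>0$.

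If the record is empty or $x(t)\notin\operatorname{im}X^{\rm on}_-$, the input is $u(t)=0$. Otherwise, the controller picks $(\xi,\theta)$ with $\theta\ne0$ and $\xi^\top X^{\rm on}_-+\theta^\top U^{\rm on}_-=0$. It then applies an input with $|u(t)|\le u_{\max}$ and $\xi^\top x(t)+\theta^\top u(t)\neq0$. The transition is added to the record, and candidate $i$ is removed unless

$$\ker\begin{bmatrix}X^i_-&X^{\rm on}_-\\U^i_-&U^{\rm on}_-\end{bmatrix}\subseteq\ker\begin{bmatrix}X^i_+&X^{\rm on}_+\end{bmatrix}.\tag{4}$$

The phase ends when a single candidate $\sigma_d$ remains.

**Remark III.1** (The input rule is well defined). We include the argument of [10] for completeness. Let the record come from mode $j$, and let $x(t)\in S:=\operatorname{im}X^{\rm on}_-$. If no suitable $(\xi,\theta)$ exists, the recorded state-input pairs span $S\times\mathbb R^m$. Then $A_jS+\operatorname{im}B_j=\operatorname{im}X^{\rm on}_+\subseteq S$, so $S=\mathbb R^n$ by controllability. Thus $(A_j,B_j)$ is the only pair that fits the record. Now (4) holds exactly when some pair in $\Sigma_i$ fits the record. By Assumption 2 only $j$ remains, so the phase has already ended. •

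### C. Stabilization phase

The controller applies $u(t)=K_{\sigma_d}x(t)$ as long as

$$V_{\sigma_d}(x(t+1))\le\lambda V_{\sigma_d}(x(t)).\tag{5}$$

We call a step at which (5) fails a *trigger step*. It starts a new detection phase.

After a trigger step, [1, Algorithm 2] restarts the record from $x(t)$ but also advances the clock. Taken literally, this records $x(t+2)$ as the successor of $x(t)$. There are two ways to remove the mismatch.

- **(D) The trigger step is discarded.** Test (5) is made before the input is committed, and detection starts at time $t$ from $x(t)$. This requires a one-step preview. It agrees with the statement in [1, Section IV] that the stabilization phase decays at rate $\lambda$. It also agrees with [1, Fig. 2], where detection starts at the switching instants.
- **(E) The trigger step is executed.** It is the last step of the stabilization phase, and detection starts at time $t+1$ from $x(t+1)$. This version is causal.

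We treat both at once.

## IV. Stability analysis of the closed-loop system

Let $\mathbb T^m$ be the set of times at which a detection phase starts, so that $0\in\mathbb T^m$. Let $N(s,t)$ be the number of elements of $\mathbb T^m$ in $[s,t)$, and let $M(s,t)$ be the number of detection steps in $[s,t)$.

**Assumption 3** (Switching). The signal $\sigma$ is constant on each detection phase. There are $\tau>0$, $N_0\ge1$, $\eta\in[0,1]$ and $T_0\ge0$ such that, for all $s<t$ in $\mathbb N$,

$$N(s,t)\le N_0+\frac{t-s}{\tau},\qquad M(s,t)\le T_0+\eta(t-s).\tag{6}$$

Assumptions 1–3 are those of [1]. The result below has one additional parameter $\nu$, and the choice $\nu=1$ gives the condition and the estimate of [1, Theorem IV.1].

**Theorem IV.1** (Closed-loop stability). *Consider a solution of (1) under either version of the controller, and let Assumptions 1–3 hold. Let $\lambda_u\ge\lambda$ and $k>0$ satisfy*

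$$\begin{bmatrix}P_i^{-1}&A_i&B_i\\A_i^\top&\lambda_uP_i&0\\B_i^\top&0&kI\end{bmatrix}\succeq0\qquad\text{for all }i\in\mathcal P,\tag{7}$$

*and set $\mu:=\max_{i,j}\|P_iP_j^{-1}\|$. Let $\nu\ge\lambda$ be such that*

$$V_{\sigma_d}(x(t+1))\le\nu V_{\sigma_d}(x(t))\quad\text{at every executed trigger step,}\tag{8}$$

*a condition that is vacuous in version (D). If*

$$\Big(1-\frac{\ln\lambda_u}{\ln\lambda}\Big)\eta+\Big(1-\frac{\ln(\mu\nu)}{\ln\lambda}\Big)\frac1\tau<1,\tag{9}$$

*then, for all $t\in\mathbb N$,*

$$|x(t)|\le\sqrt{\frac{\bar\lambda\lambda b}{\underline\lambda a}}\;a^{t/2}|x(0)|+u_{\max}\sqrt{\frac{bk}{\underline\lambda(1-a)}},\tag{10}$$

*where*

$$a:=\lambda\Big(\frac{\mu\nu}{\lambda}\Big)^{\frac1\tau}\Big(\frac{\lambda_u}{\lambda}\Big)^{\eta},\qquad b:=\Big(\frac{\mu\nu}{\lambda}\Big)^{\frac1\tau+N_0}\Big(\frac{\lambda_u}{\lambda}\Big)^{\eta+T_0}.$$

*Moreover, $a\in[\lambda,1)$, and $a>\lambda$ if $\nu>\lambda$.*

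*Proof.* Put $\beta:=\lambda_u/\lambda\ge1$, $\gamma:=\mu\nu/\lambda\ge\mu\ge1$ and $d:=ku_{\max}^2/\lambda$. Since $a=\lambda\gamma^{1/\tau}\beta^\eta$, the lower bounds on $a$ are clear. Condition (9) is the inequality $\ln a<0$ divided by $-\ln\lambda$, so $a<1$.

We use three facts.

- (a) $V_i(y)\le\lambda_uV_i(x)+k|u|^2$ for $y=A_ix+B_iu$. To see this, evaluate the quadratic form (7) at $(-P_iy,x,u)$.
- (b) $V_i\le\mu V_j$. Indeed, $P_j^{-1/2}P_iP_j^{-1/2}$ is similar to $P_iP_j^{-1}$, so its eigenvalues are at most $\mu$.
- (c) A detection phase never removes its active mode $j$. For $i=j$, the right matrix in (4) is $[A_j\ B_j]$ times the left one, so (4) holds.

Let $q(t)$ be the active mode of the latest detection phase started at or before time $t$, and set $v(t):=V_{q(t)}(x(t))$. During detection we have $q(t)=\sigma(t)$. During stabilization we have $q(t)=\sigma_d$, by (c). Hence (a), (8) and (5) give

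$$V_{q(t)}(x(t+1))\le\begin{cases}\lambda\beta\,(v(t)+d)&\text{at a detection step,}\\ \nu\, v(t)&\text{at an executed trigger step,}\\ \lambda\, v(t)&\text{at any other step.}\end{cases}$$

The index $q$ changes only if $t+1\in\mathbb T^m$, and by (b) this costs a factor of at most $\mu\le\gamma$. In the second case $t+1\in\mathbb T^m$ always holds, and the total factor is $\mu\nu=\lambda\gamma$. So in every case

$$v(t+1)\le g(t)\,(v(t)+d),\qquad g(t):=\lambda\,\beta^{M(t,t+1)}\gamma^{N(t+1,t+2)}.\tag{11}$$

The counts $M$ and $N$ are additive over adjacent intervals. Therefore (6) gives, for $s<t$,

$$g(s)\cdots g(t-1)=\lambda^{t-s}\beta^{M(s,t)}\gamma^{N(s+1,t+1)}\le C\,a^{t-s},$$

where $C:=\beta^{T_0}\gamma^{N_0}=\lambda b/a\ge1$. Iterating (11), we obtain

$$v(t)\le Ca^tv(0)+Cd\sum_{s=0}^{t-1}a^{t-s}\le\frac{\lambda b}{a}\,a^tv(0)+\frac{bk\,u_{\max}^2}{1-a}.$$

Finally, $\underline\lambda|x(t)|^2\le v(t)$ and $v(0)\le\bar\lambda|x(0)|^2$. Taking square roots and using $\sqrt{y+z}\le\sqrt y+\sqrt z$ gives (10). ∎

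In version (D), every $\nu\ge\lambda$ is admissible. Taking $\nu=1$ proves [1, Theorem IV.1] with its original constants. Taking $\nu=\lambda$ improves it, by lowering the left side of (9) by $1/\tau$ and decreasing $a$ and $b$.

In version (E), the original constants remain valid if trigger steps do not increase $V_{\sigma_d}$. Without any such restriction, (8) holds for

$$\nu=\max\Big\{\lambda,\ \max_{i,j\in\mathcal P}\big\|P_i^{1/2}(A_j+B_jK_i)P_i^{-1/2}\big\|^2\Big\}.$$

This number does not depend on $\sigma$. The causal controller therefore also satisfies (2) when $\tau$ is large enough and $\eta$ is small enough.

**Remark IV.2** (On the condition $\lambda_u\ge\lambda$). The statement in [1] asks only for $\lambda_u>0$, although it treats $\lambda_u$ as a growth rate. Suppose that (7) holds with $\lambda_u<\lambda$, as it can when all $A_i=0$. Increasing $T_0$ preserves every hypothesis and drives the right side of (10) to zero. The estimate then fails at $t=0$ whenever $x(0)\ne0$. No system is excluded by our condition, because (7) remains true when $\lambda_u$ is raised to $\lambda$. •

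## V. A counterexample

We show that in version (E) the factor $\nu$ cannot simply be replaced by $1$. Let $n=m=1$ and $p=2$. Fix an integer $L\ge6$, put $h:=2\cdot4^{L-2}$, and take

$$(A_1,B_1,K_1)=\big(1,\,1,\,-\tfrac12\big),\qquad(A_2,B_2,K_2)=\big(-1,\,h,\,\tfrac1{2h}\big).$$

Let the initialization data determine both modes, and set $P_1=P_2=1$ and $\lambda=1/2$. Since $|A_i+B_iK_i|=1/2$, Assumptions 1 and 2 hold. We have $\mu=1$, and (7) holds with $\lambda_u=2$ and $k=2h^2$ by a Schur complement.

Let $\sigma(t)=1$ when $\lfloor(t+1)/L\rfloor$ is even, let $\sigma(t)=2$ otherwise, and take $x(0)\neq0$. Each block $\{jL,\dots,jL+L-1\}$ then consists of:

1. one detection step, in which $u=0$ and $x(t+1)=\pm x(t)$, so that the mode is identified;
2. $L-2$ stabilization steps, each of which halves $|x|$;
3. one trigger step, which multiplies $|x|$ by $1+h/2$ for even $j$ and by $1+1/(2h)$ for odd $j$.

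Assumption 3 holds with $\tau=L$, $\eta=1/L$ and $N_0=T_0=1$. For $\nu=1$, the left side of (9) equals $3/L<1$, so all hypotheses of [1, Theorem IV.1] are met. However, every two blocks multiply $|x|$ by

$$4^{-(L-2)}\Big(1+\frac h2\Big)\Big(1+\frac1{2h}\Big)>1,$$

and the solution is unbounded. Counting the trigger steps as detection steps does not help. In that case $\eta=2/L$, and the left side of (9) is $5/L<1$.

**Remark V.1** (The unamended pseudocode). The estimate with $\nu=1$ also fails if [1, Algorithm 2] is run with its mismatched reset. Change mode 2 to $(A_2,B_2,K_2)=(0,h,0)$ with $h\ge2$. Let $\sigma(0)=1$ and $\sigma(t)=2$ for $t\ge1$. Mode 1 is detected at $t=0$, and the step $t=1$ is a trigger step with $x(2)=-hx(0)/2$. The next step detects mode 2 and brings the state to $0$, where it stays. All hypotheses hold with $N_0=T_0=2$, $\tau=4$, $\eta=1/4$ and the same $\lambda,\lambda_u,k$. The coefficient of $|x(0)|$ in (10) does not depend on $h$. Hence (10) fails at $t=2$ if first $h$ and then $|x(0)|$ are chosen large. •

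## VI. Conclusions

We have reduced the stability guarantee of [1] to the scalar recursion (11). For $\lambda_u\ge\lambda$, it yields the original constants when trigger steps are discarded or do not increase the Lyapunov function. For the causal controller in general, the original statement fails, and replacing $\mu$ by $\mu\nu$ repairs it. Noisy measurements, which are studied in [2], are not covered here.
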